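\documentclass[onecolumn]{autart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{frontmatter}

\title{Kalman Filtering With Sample Covariances of Gaussian Noise: A Sharp
System-Independent Consistency Bound and Closed-Loop Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Kalman filtering; trajectory planning; chance constraints; finite-sample guarantees.
\end{keyword}

\begin{abstract}
Planners often size their safety margins from the covariance reported by a Kalman
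filter. If the noise covariances are estimated from samples, the filter tends to be
overconfident. We determine by how much in the worst case. Consider a linear Gaussian
model with known system matrices, whose noise covariances have rank at most $n$ and are
estimated from direct noise samples with $\nu$ degrees of freedom. For $\nu\ge n+4$, the
expected ratio of true to reported error variance is at most
$\nu(\nu-1)/((\nu-n)(\nu-n-3))$, for every time-varying system and every horizon. This
constant is best possible, and no finite constant exists for $n\le\nu\le n+3$. Bounds on
higher moments then give explicit margins with a closed-loop safety guarantee, provided
the noise means are known or are estimated separately for each noise vector. Let $z\ge1$
be the normal quantile of the risk allowed per constraint, with risk averaged over the
samples. Once $\nu$ exceeds a constant multiple of $n+z^2$, our mean squared margin is
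within a factor $1+O((n+z^2)/\nu)$ of its value under known moments. No method improves
this order in the worst case.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
An autonomous vehicle that shares the road has to predict where the other vehicles will
be. A common design tracks each obstacle with a Kalman filter and keeps the vehicle a few
reported standard deviations away from the prediction. In practice, the noise covariances
of the filter come from a finite set of recordings. The filter then trusts most those
measurements and directions whose noise happened to look small in the recordings, and so
understates its own error. This selection recurs at every time step. A safety guarantee
has to say whether its effect can accumulate, and how much margin compensates for it.

Blackmore et al.~\cite{Blackmore} and Jha et al.~\cite{Jha} plan under Gaussian
uncertainty with \emph{known} moments. Lefkopoulos and Kamgarpour~\cite{LK} treat
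\emph{estimated} moments. They propose a receding horizon scheme in which every time step
has its own batch of noise samples, from which the moments of a Kalman filter are
estimated. Their covariance bound is proved for a direction fixed before the samples are
seen, so it does not cover gains computed from those samples. This is the question that
we take up. Ren et al.~\cite{Ren} extend the framework to Gaussian mixtures and address
recursive feasibility, using moment bounds of the same kind.

Heffes~\cite{Heffes} and Nishimura~\cite{Nishimura} study filters with wrong
covariances. If every true noise covariance is at most $C$ times its estimate, the same
holds for the error covariance. For sample covariances of rank $n$ with $\nu$ degrees of
freedom, however, this requires $C-1$ of order $\sqrt{n/\nu}$ for a single estimate, and
$C$ diverges as the number of estimates grows. Tsiamis et al.~\cite{Tsiamis} give
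finite-sample results for identified time-invariant models, and Del Moral et
al.~\cite{DelMoral} give time-uniform results for ensemble filters. Their constants
depend on the system. Weisman et al.~\cite{Weisman} calibrate confidence regions by
conformal prediction, which uses calibration data in place of a guarantee on the reported
covariance.

In statistics, the problem is that of least squares with estimated weights. For
\emph{one} unstructured covariance estimate, exact laws are known from Reed, Mallett and
Brennan~\cite{RMB} and from portfolio theory~\cite{KanSmith,ElKaroui}. For \emph{many}
estimated scalar variances, the limiting behavior and its breakdown at four degrees of
freedom are classical~\cite{Cochran,CarrollCline}. For general designs, Kenward and
Roger~\cite{KR} give an approximate correction. Kurata and Kariya~\cite{KK} give a
finite-sample efficiency bound in terms of the extreme eigenvalues of the estimate, which
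deteriorates with the number of estimated blocks. We know of no earlier finite-sample
bound on the ratio of true to reported variance that holds for all systems and horizons.

We prove such a bound for linear Gaussian models with known system matrices and directly
sampled noise. It needs no stability, observability or conditioning assumption. Our
contributions are the following.
\begin{enumerate}
\item We find the exact worst case of the expected variance ratio, and show that among
$\nu\ge n$ it is finite precisely when $\nu\ge n+4$. The bound holds whether estimates are
renewed at each step or reused. For larger $\nu$ we also bound higher moments. With one
estimate per noise vector, these bounds are nearly attained by a single least squares
regression (Theorems~\ref{thm:main} and~\ref{thm:sharp}).
\item We derive margins that ensure closed-loop safety with confidence $1-\beta$ over the
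samples, with no union bound on $\beta$ (Theorem~\ref{thm:safety}). This needs $\nu$ at
least of order $n+z^2$, where $z$ is the normal quantile of the risk per constraint. It
also needs known noise means if estimates are reused.
\item For risk averaged over the samples, we prove that the resulting enlargement of the
margins has the optimal worst-case order among all methods (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:consistency} analyzes
the filter. Section~\ref{sec:rh} treats the closed loop and the lower bound.
Section~\ref{sec:numbers} evaluates the margins, and Section~\ref{sec:conclusion}
concludes.

\subsection*{Notation}
For matrices and vectors, $\ip{A}{B}=\tr(A^\top B)$ and $\nm{A}^2=\ip{A}{A}$. The
semidefinite order is $\preceq$. The standard normal distribution function is $\Psi$, and
$\bar\Psi=1-\Psi$. We write $W\sim\mathcal W_n(\nu)$ if $W=X^\top X$ for a $\nu\times n$
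matrix $X$ of independent standard normal entries. Standard facts on this Wishart
distribution can be found in~\cite{Muirhead}.

\section{Problem Statement}\label{sec:problem}
We use the obstacle model of~\cite{LK},
\begin{equation}\label{eq:model}
\chi_{t+1}=E_t\chi_t+F_t+w_t,\qquad y_t=H_t\chi_t+v_t,
\end{equation}
with state $\chi_t\in\Reals^{n_\chi}$, measurement $y_t$, and known deterministic
$E_t,F_t,H_t$. We call $\chi_0,w_0,v_1,w_1,\dots$ the \emph{noise vectors}.

\begin{assum}\label{ass:main}
The noise vectors are independent and are divided into known groups. All vectors of group
$k$ have the law $\Gauss(\mu_k,\Sigma_k)$, where $\Sigma_k$ is unknown and has rank at
most $n$. For each group we have $N_s$ i.i.d.\ samples, independent of the samples of
other groups and of the noise vectors in~\eqref{eq:model}.
\end{assum}

The groups are \emph{separate} if each contains one noise vector, as in~\cite{LK}. At the
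other extreme, time-invariant noise gives three groups. Let $\hat\Sigma_k$ be the unbiased
sample covariance. If the means are known, it is centered at $\hat\mu_k=\mu_k$ and has
$\nu=N_s$ degrees of freedom. Otherwise it is centered at the sample mean $\hat\mu_k$, and
$\nu=N_s-1$. Throughout, $\nu\ge n\ge1$.

Let $\hat\chi_{t|\tau}$ and $\hat P_{t|\tau}$ be the conditional mean and covariance of
$\chi_t$ given $y_1,\dots,y_\tau$ under the estimated moments. These are the outputs of
the Kalman predictor, filter or smoother run with $\hat\mu_k,\hat\Sigma_k$. Let
$P_{t|\tau}$ be the true covariance of $\chi_t-\hat\chi_{t|\tau}$ given the samples, and
let $P^*_{t|\tau}$ be the error covariance of the filter that knows the moments. We omit
the time indices when possible. For a deterministic $c$ with $c^\top P^*c>0$, the
\emph{variance ratio} is
\begin{equation}\label{eq:ratio}
R\coloneqq\frac{c^\top Pc}{c^\top\hat Pc}.
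\end{equation}

The controlled vehicle has state $x_t$, a known initial state and known deterministic
dynamics. The obstacle has $G$ faces, and the safe set at time $t$ is
\[
\mathcal X_t\coloneqq\bigl\{x:\ \vee_{i=1}^{G}\
{a_i^t}^\top x+{c_i^t}^\top\chi_t+d_i>0\bigr\},
\]
with known $a_i^t,c_i^t,d_i$. The aim is to have $x_t\in\mathcal X_t$ for all
$t=1,\dots,N$ with probability at least $1-\epsilon$, using only $\hat\chi$ and $\hat P$.

\section{Consistency of the Filter}\label{sec:consistency}
For an integer $r\ge1$, define
\begin{align}
m_r&\coloneqq\Biggl(\prod_{i=0}^{r-1}
\frac{\nu(\nu-2i-1)}{(\nu-2i-n)(\nu-2i-n-3)}\Biggr)^{1/r},\label{eq:mr}\\
\bar m_r&\coloneqq\frac{\nu}{\nu-n-2}
\Bigl(1+\frac{n+11(r-1)}{\nu-n-1-2\max\{n,r\}}\Bigr).\label{eq:mbar}
\end{align}
For fixed $n$ and $r$ we have $m_r=1+(2n+r+1)/\nu+O(\nu^{-2})$. The following example
shows where $m_1$ comes from, and that overconfidence can indeed accumulate.

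\begin{exmp}\label{ex:static}
Consider a parked obstacle $\chi_t=\chi_0\sim\Gauss(0,I_n)$, with $y_t=\chi_t+v_t$,
$v_t\sim\Gauss(0,I_n)$, separate groups and known means. Let $S_0,\dots,S_t$ be the
inverse sample covariances of $\chi_0,v_1,\dots,v_t$. Then
$\hat P_{t|t}=(\sum S_k)^{-1}$ and $P_{t|t}=\hat P_{t|t}(\sum S_k^2)\hat P_{t|t}$, so
\[
R=\frac{b^\top(\sum S_k^2)b}{b^\top(\sum S_k)b},\qquad b=\hat P_{t|t}c.
\]
For $\nu\ge n+4$, the inverse Wishart moments~\cite{vonRosen} are
$\Ex S_k=\frac{\nu}{\nu-n-1}I$ and $\Ex S_k^2=m_1\Ex S_k$. By the law of large numbers,
$R\to m_1$ almost surely as $t\to\infty$.

For $n\le\nu\le n+3$ we have $\Ex\tr S_k^2=\infty$, because
$\nu/(S_k)_{11}\sim\chi^2_{\nu-n+1}$. Truncating the eigenvalues of $S_k$, and using
rotation invariance and the law of large numbers, gives
$\lambda_{\min}(t^{-1}\sum S_k^2)\to\infty$. Since $S_k\preceq S_k^2/C+CI/4$ for every
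$C>0$, it follows that $R\to\infty$ almost surely. Thus the probability that the error
exceeds any fixed number of reported standard deviations tends to $1/2$.
\end{exmp}

We will show that no system is worse in expectation than this one. We first study a
single covariance estimate, with the rest of the system replaced by an arbitrary
quadratic penalty. We then add up the estimates according to their shares of the reported
variance. These shares sum to one, which is why the horizon disappears.

\subsection{A single covariance estimate}\label{sec:single}
Let $W\sim\mathcal W_n(\nu)$ act on $\Reals^{n\times L}$ by left multiplication. Fix a
self-adjoint operator $\cM\succeq0$ on this space and a matrix $U\ne0$. Set
\begin{equation}\label{eq:block}
A\coloneqq(W+\cM)^{-1}U,\qquad p\coloneqq\ip{A}{WA},\qquad Y\coloneqq\nm{A}^2/p.
\end{equation}
Later, $L$ will be the size of a group, and $\nm A^2$ and $p/\nu$ its contributions to
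the true and reported variances. Write $S=W^{-1}$, $\sigma=\lambda_{\max}(S)$ and
$q=\nu-n-1$. Note that $Y\le\sigma$ and $p\le\ip{U}{A}\le\sigma\nm U^2$.

\begin{lem}\label{lem:first}
If $\nu\ge n+4$, then $\Ex[pY]\le(m_1/\nu)\,\Ex p$.
\end{lem}

\begin{pf}
Add an independent sample $g\sim\Gauss(0,I_n)$, so that $\Ex[pY]=\Ex\nm{g^\top A}^2$. Put
$W_+=W+gg^\top$ and $\zeta=W_+^{-1/2}g$. By the polar decomposition of the enlarged
sample matrix, $\zeta$ is independent of $W_+$ and is distributed as $n$ coordinates of a
uniform unit vector in $\Reals^{\nu+1}$. Hence $W_+$, $\theta=\zeta/\nm\zeta$ and
$\rho=\nm\zeta^2/(1-\nm\zeta^2)$ are independent. Moreover, $\theta$ is uniform on the
sphere and $\rho$ is a ratio $\chi^2_n/\chi^2_{q+2}$ of independent variables. Therefore
\begin{equation}\label{eq:rho}
\Ex\rho=\frac nq,\qquad \Ex[\rho(1+\rho)]=\frac{n(\nu-1)}{q(q-2)}.
\end{equation}

Condition on $W_+$. Let $T=(I-\zeta\zeta^\top)^{-1}=I+\rho\theta\theta^\top$ and
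$B=T^{-1}W_+^{1/2}A$. Then
\begin{equation}\label{eq:pB}
p=\ip{TB}{B}=\nm B^2+\rho\nm{\theta^\top B}^2,\qquad
\nm{g^\top A}^2=\rho(1+\rho)\nm{\theta^\top B}^2.
\end{equation}
The equation $(W+\cM)A=U$ becomes
\begin{equation}\label{eq:Beq}
B+\tilde\cM(TB)=\tilde U,
\end{equation}
where $\tilde\cM=W_+^{-1/2}\cM W_+^{-1/2}\succeq0$ and $\tilde U=W_+^{-1/2}U$ do not
depend on $(\rho,\theta)$. Subtracting~\eqref{eq:Beq} for two values $(\rho,\theta)$ and
$(\rho',\theta')$ gives
\begin{equation}\label{eq:mono}
\ip{TB-T'B'}{B-B'}\le0.
\end{equation}

We use~\eqref{eq:mono} twice. First take $\theta'=\theta$ and $\rho'>\rho$, and write
$b=\theta^\top B$, $b'=\theta^\top B'$. Then
\[
0\ge\ip{\rho b-\rho'b'}{b-b'}=\rho\nm{b-b'}^2-(\rho'-\rho)\ip{b'}{b-b'}.
\]
Thus $\nm{b'}^2\le\ip{b'}{b}$, and so $\nm{b'}\le\nm b$. Consequently
$f(\rho)\coloneqq\Ex_\theta\nm{\theta^\top B}^2$ is nonincreasing.

Next take $\rho'=\rho$ and average over independent $\theta,\theta'$. With
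$\bar B=\Ex_\theta B$, we get
\begin{equation}\label{eq:avg}
0\ge\Ex_\theta\ip{TB}{B-\bar B}
=\Ex_\theta\nm{B-\bar B}^2+\rho\,\Ex_\theta\ip{\theta^\top B}{\theta^\top(B-\bar B)}.
\end{equation}
Hence $f(\rho)\le\Ex_\theta\ip{\theta^\top B}{\theta^\top\bar B}$. The Cauchy--Schwarz
inequality gives $f(\rho)\le\nm{\bar B}^2/n\le\Ex_\theta\nm B^2/n$. By~\eqref{eq:pB},
\[
\Ex_\theta\Bigl[\nm{g^\top A}^2-\frac{m_1}{\nu}p\Bigr]\le f(\rho)\,h(\rho),\qquad
h(\rho)\coloneqq\rho(1+\rho)-\frac{m_1}{\nu}(n+\rho).
\]
By~\eqref{eq:rho}, $\Ex h(\rho)=0$. The quadratic $h$ changes sign once on $(0,\infty)$,
from negative to positive, at a point $\rho_0$. Therefore
$\Ex_\rho[fh]\le f(\rho_0)\Ex h=0$. Averaging over $W_+$ completes the proof.
\end{pf}

\begin{lem}\label{lem:separate}
If $L=1$ and $\nu\ge n+2r+2$, then $\Ex[pY^r]\le(m_r/\nu)^r\,\Ex p$.
\end{lem}

\begin{pf}
Now $A$ and $U$ are vectors and $\cM$ is a matrix. Write $\Ex_\nu$ to display the degrees
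of freedom. We first trade each power of $Y$ for two degrees of freedom, and then restore
them.

\textbf{Removing degrees of freedom.} We use the change of variables behind the
Kac--Rice formula~\cite{AW}. For measurable $\omega\ge0$, substituting $U=(W+\cM)a$ and
applying Tonelli's theorem gives
\begin{equation}\label{eq:KR}
\int\omega(U)\,\Ex_\nu[pY^r]\,\mathrm dU
=\int\nm a^2\,\Ex_\nu\bigl[\omega(Wa+\cM a)\,s^{1-r}\det(W+\cM)\bigr]\,\mathrm da,
\end{equation}
where $s=a^\top Wa/\nm a^2$. Fix $a\neq0$ and an orthonormal basis that starts with
$a/\nm a$. Bartlett's decomposition reads
\[
W=\ell\ell^\top+\diag(0,W'),\qquad \ell=(\sqrt s,\eta^\top)^\top,
\]
with independent $s\sim\chi^2_\nu$, $\eta\sim\Gauss(0,I_{n-1})$ and
$W'\sim\mathcal W_{n-1}(\nu-1)$. The vector $Wa$ does not involve $W'$.

Expand the determinant in products of minors of $W'$ and complementary minors of
$\ell\ell^\top+\cM$. Nonprincipal minors of $W'$ have mean zero, by invariance under
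coordinate sign changes. Principal minors of order $j$ have mean $(\nu-1)\cdots(\nu-j)$.
Hence
\begin{equation}\label{eq:det}
\Ex_{W'}\det(W+\cM)=\sum_{j=0}^{n-1}(\nu-1)\cdots(\nu-j)\,e_j .
\end{equation}
Here $e_j\ge0$ is a sum of principal minors of order $n-j$ of
$\ell\ell^\top+\cM\succeq0$. It is a function of $(a,s,\eta)$ that does not involve $\nu$.

The $\chi^2_\nu$ density divided by $s$ equals the $\chi^2_{\nu-2}$ density divided by
$\nu-2$. The ratio of the coefficient of $e_j$ at $\nu$ to that at $\nu-2$ is largest for
$j=n-1$, where it equals $(\nu-1)(\nu-2)/((\nu-n)(\nu-n-1))$. Since $\omega$ is arbitrary,
for almost every $U$,
\begin{equation}\label{eq:down}
\Ex_\nu[pY^r]\le\frac{\nu-1}{(\nu-n)(\nu-n-1)}\,\Ex_{\nu-2}[pY^{r-1}].
\end{equation}

\textbf{Restoring degrees of freedom.} We claim that for every integer $\nu\ge n+2$,
\begin{equation}\label{eq:up}
(\nu-n-1)\,\Ex_\nu p\le(\nu-n)\,\Ex_{\nu+1}p.
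\end{equation}
Equations~\eqref{eq:pB}--\eqref{eq:avg} and $\Ex\rho=n/q$ remain valid in this range. Put
$\Lambda=(I+\tilde\cM)^{-1}\tilde\cM\succeq0$ and $B_0=(I+\tilde\cM)^{-1}\tilde U$. Then
$\nm{B_0}^2$ is the value of $p$ at $W_+$, and solving~\eqref{eq:Beq} gives
\[
B=\Bigl(I-\frac{\rho\Lambda\theta\theta^\top}{1+\rho\theta^\top\Lambda\theta}\Bigr)B_0.
\]
In an eigenbasis of $\Lambda$, sign symmetry shows that the $\theta$-average of this
matrix is diagonal. Its diagonal entries lie in $[0,1]$, so $\nm{\bar B}\le\nm{B_0}$.
By~\eqref{eq:avg} and the Cauchy--Schwarz inequality,
\[
\Ex_\theta p\le\Ex_\theta\ip{T\bar B}{\bar B}\le(1+\rho/n)\nm{B_0}^2.
\]
Taking expectations proves~\eqref{eq:up}.

Apply~\eqref{eq:down} $r$ times and~\eqref{eq:up} $2r$ times. The resulting constant is
\begin{equation}\label{eq:product}
\frac{q}{q-2r}\prod_{i=0}^{r-1}\frac{\nu-2i-1}{(\nu-2i-n)(\nu-2i-n-1)}=(m_r/\nu)^r .
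\end{equation}
This proves the lemma for almost every $U$. It extends to every $U\ne0$, because $\Ex p$
is a quadratic form in $U$ and $\Ex[pY^r]$ is lower semicontinuous by Fatou's lemma.
\end{pf}

For reused estimates we obtain higher moments by Gaussian integration by parts, a tool
that is also used for out-of-sample errors in~\cite{Bellec}.

\begin{lem}\label{lem:shared}
For any $L$, if $\nu\ge n+2\max\{n,r\}+2$, then $\Ex[pY^r]\le(\bar m_r/\nu)^r\,\Ex p$.
\end{lem}

\begin{pf}
Let $\Ex_p$ denote expectation under the law of $W$ reweighted by $p/\Ex p$, and let
$\nm\cdot_{(j)}$ be the corresponding $L^j$ norm. Put $k=\max\{n,r\}$.

\textbf{Derivatives.} Let $\cG=(W+\cM)^{-1}$. Since $0\preceq\cG\preceq S$, we can write
$2\cG=S^{1/2}(I+\cJ)S^{1/2}$ with $\cJ$ of operator norm at most one. When $W$ moves in a
symmetric direction $\Delta$, we have $\partial A=-\cG(\Delta A)$. In this proof, set
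$B=W^{1/2}A$, $C=S^{1/2}A$ and $D=S^{1/2}\Delta A$. Then
\begin{equation}\label{eq:deriv}
\partial p=-\ip{B}{\cJ D},\qquad
-\partial\log Y=\frac{\ip CD}{\nm A^2}
+\Bigl\langle\frac{C}{\nm A^2}-\frac Bp,\ \cJ D\Bigr\rangle
\le\frac{2\nm C\nm D}{\nm A^2}.
\end{equation}
For the inequality, note that $\nm B^2=p$ and $\ip BC=\nm A^2$, so $B/p$ is the orthogonal
projection of $C/\nm A^2$ onto the line spanned by $B$.

\textbf{Reweighted moments of $S$.} Fix a unit vector $\theta$. The Schur complement
$\xi=1/(\theta^\top S\theta)$ has law $\chi^2_{q+2}$ and is independent of
$W_0=W-\xi\theta\theta^\top$. Taking $\Delta=\theta\theta^\top$ in~\eqref{eq:deriv} gives
$\lvert\partial p/\partial\xi\rvert\le p/\xi$. So $\xi p$ is nondecreasing in $\xi$ for
fixed $W_0$. The reweighted conditional density of $\xi$ is proportional to $\xi p$ times
the $\chi^2_q$ density, and therefore stochastically dominates $\chi^2_q$. Hence
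\[
\Ex_p(\theta^\top S\theta)^k\le(q-2k)^{-k},\qquad \nm{\tr S}_{(k)}\le n/(q-2k).
\]
For uniform $\theta$ we have
$\Ex_\theta(\theta^\top S\theta)^k\ge\sigma^k\,\Ex\theta_1^{2k}$, and
\[
\Ex\theta_1^{2k}=\frac{1\cdot3\cdots(2k-1)}{n(n+2)\cdots(n+2k-2)}
\ge\frac{(2k/\mathrm e)^k}{(n+k-1)^k}\ge\mathrm e^{-k}.
\]
It follows that $\nm\sigma_{(k)}\le\mathrm e/(q-2k)$.

\textbf{Integration by parts.} Write $W=X^\top X$, with rows $X_i^\top$, and consider the
vector field $Z(X)=XAA^\top$. Note that $\ip XZ=p$. The derivative of $W$ with respect to
$X_{ij}$ is $\Delta_{ij}=X_i\mathbf e_j^\top+\mathbf e_jX_i^\top$, where $\mathbf e_j$ is
a coordinate vector. Expanding gives $\sum_{ij}\Delta_{ij}S\Delta_{ij}=(n+2)I+(\tr S)W$.
Therefore
\[
\dv Z=\nu\nm A^2-\sum_{ij}\ip{\Delta_{ij}A}{\cG(\Delta_{ij}A)}
\ge(\nu-n-2)\,pY-p\tr S .
\]
Moving $X$ along $Z$ moves $W$ along $\Delta=WAA^\top+AA^\top W$. For this direction,
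$D=BA^\top A+CB^\top B$, so $\nm D\le\sqrt p\,\nm A^2+p\nm C\le2p\nm C$. Since
$\nm C^2\le\sigma\nm A^2$, equation~\eqref{eq:deriv} yields
$-\partial\log Y\le4\sigma p$. Gaussian integration by parts for $Y^{r-1}Z$ now gives
\begin{equation}\label{eq:stein}
(\nu-n-2)\,\Ex_pY^r\le\Ex_p\bigl[Y^{r-1}\bigl(1+\tr S+4(r-1)\sigma\bigr)\bigr].
\end{equation}

To justify this step near singular $W$, first multiply the field by a cutoff that rises
linearly from $0$ to $1$ as $\sigma^{-1/2}$ goes from $\alpha$ to $2\alpha$. The smallest
singular value $\sigma^{-1/2}$ is $1$-Lipschitz in $X$, so the gradient of the cutoff is
at most $2\sqrt\sigma$. Also $\nm{Y^{r-1}Z}\le\nm U^2\sigma^{r+1/2}$. The extra term and
the terms leading to~\eqref{eq:stein} are thus dominated by a multiple of
$1+\sigma^{r+1}$. This is integrable, since $\sigma\le\tr S$,
$1/S_{jj}\sim\chi^2_{q+2}$ and $2r<q$. Letting $\alpha\to0$ gives~\eqref{eq:stein}.

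By H\"older's and Minkowski's inequalities, \eqref{eq:stein} implies
$(\nu-n-2)\nm Y_{(r)}\le1+(n+4\mathrm e(r-1))/(q-2k)$. Finally, $4\mathrm e<11$.
\end{pf}

\subsection{From one estimate to the filter}\label{sec:filter}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $r\ge1$ be an integer, and define $\kappa_r$ by
any one of the following cases:
\begin{enumerate}
\item[(a)] $r=1$ and $\nu\ge n+4$, with $\kappa_1=m_1$;
\item[(b)] the groups are separate and $\nu\ge n+2r+2$, with $\kappa_r=m_r$;
\item[(c)] $\nu\ge n+2\max\{n,r\}+2$, with $\kappa_r=\bar m_r$.
\end{enumerate}
Then, for every system~\eqref{eq:model}, all $t,\tau$, and every $c$ with
$c^\top P^*c>0$,
\begin{equation}\label{eq:main}
\Ex R^r\le\kappa_r^r .
\end{equation}
Moreover, for any grouping and $\nu\ge n+4$,
\begin{equation}\label{eq:matrix}
\Ex P\preceq m_1\Ex\hat P\preceq m_1P^*,\qquad
\Ex\tr(\hat P^{-1}P)\le m_1n_\chi ,
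\end{equation}
where the last inequality assumes $P^*\succ0$.
\end{thm}

\begin{pf}
\textbf{Variational form.} Write each noise vector of group $k$ as $\mu_k+\Gamma_k\xi$,
where $\Gamma_k$ has full column rank $n_k\le n$ and $\xi$ is standard normal. Groups of
rank zero can be dropped. Then $\hat\Sigma_k=\Gamma_kW_k\Gamma_k^\top/\nu$ with
independent $W_k\sim\mathcal W_{n_k}(\nu)$. Under the estimated moments, $\xi$ has
covariance $W_k/\nu\succ0$. In particular, the true and estimated laws have the same
support.

The error of an affine estimator of $c^\top\chi_t$ from $y_1,\dots,y_\tau$ is affine in
finitely many of the vectors $\xi$. Collect the coefficient vectors that belong to group
$k$ as the columns of a matrix $A_k$. As the estimator varies, the tuple $(A_k)_k$ ranges
over a deterministic affine space $\cA$. The true and estimated error variances are
\[
\sum_k\nm{A_k}^2\qquad\text{and}\qquad\frac1\nu\sum_k\ip{A_k}{W_kA_k}.
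\]
The minimum of the first over $\cA$ is $c^\top P^*c$. The filter minimizes the second. At
its minimizer, the two sums equal $c^\top Pc$ and $c^\top\hat Pc$. If $0\in\cA$, all three
variances vanish. We therefore assume $0\notin\cA$.

\textbf{Isolating one group.} For $\lambda>0$, let $Q_\lambda>0$ be the unconstrained
minimum of
\[
\sum_k\ip{A_k}{W_kA_k}+\lambda\dist\bigl((A_k)_k,\cA\bigr)^2 .
\]
As $\lambda\to\infty$, its minimizer converges to that of the filter, and
$Q_\lambda\uparrow\nu\,c^\top\hat Pc$. At the penalized minimizer, put
$p_k=\ip{A_k}{W_kA_k}$ and $Y_k=\nm{A_k}^2/p_k$, with $Y_k=0$ if $A_k=0$. Note that
$\sum_kp_k\le Q_\lambda$.

Fix $k$, condition on all $W_j$ with $j\ne k$, and minimize out the corresponding $A_j$.
What remains is $\ip{A}{W_kA}+\varphi(A)$, where
\[
\varphi(A)=\ip{A}{\cM A}-2\ip UA+b
\]
is a nonnegative quadratic that does not depend on $W_k$, and $b\ge Q_\lambda>0$. Thus
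$A_k=(W_k+\cM)^{-1}U$ and $Q_\lambda=b-\Theta$, where $\Theta=\ip{U}{A_k}\geq0$.

The normalization $Q_\lambda$ depends on $W_k$, and we remove it by an integral.
Nonnegativity of $\varphi$ on each line through the origin gives
$\ip UA^2\le b\ip{A}{\cM A}$. Hence $\cM_s\coloneqq\cM-sU\ip{U}{\cdot}\succeq0$ for
$0\le s\le1/b$. Direct substitution and integration show that
\[
(W_k+\cM_s)^{-1}U=\frac{A_k}{1-s\Theta},\qquad
\int_0^{1/b}\frac{\mathrm ds}{(1-s\Theta)^2}=\frac1{Q_\lambda}.
\]
Replacing $\cM$ by $\cM_s$ in~\eqref{eq:block} therefore leaves $Y_k$ unchanged and
divides $p_k$ by $(1-s\Theta)^2$. Apply Lemma~\ref{lem:first}, \ref{lem:separate}
or~\ref{lem:shared} to $\cM_s$, and integrate over $s$. The constants increase with the
dimension and $n_k\le n$, so
\begin{equation}\label{eq:share}
\Ex\Bigl[\frac{p_k}{Q_\lambda}(\nu Y_k)^r\Bigr]
\le\kappa_r^r\,\Ex\Bigl[\frac{p_k}{Q_\lambda}\Bigr].
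\end{equation}
If $U=0$, both sides vanish. Averaging removes the conditioning.

\textbf{Summing over groups.} The weights $p_k/Q_\lambda$ sum to at most one. By Jensen's
inequality and~\eqref{eq:share},
\[
\Ex\Bigl(\frac{\nu\sum_k\nm{A_k}^2}{Q_\lambda}\Bigr)^r
\le\sum_k\Ex\Bigl[\frac{p_k}{Q_\lambda}(\nu Y_k)^r\Bigr]\le\kappa_r^r .
\]
Fatou's lemma, as $\lambda\to\infty$, proves~\eqref{eq:main}.

Applying Lemma~\ref{lem:first} with $\cM$ itself gives
$\nu\Ex\sum_k\nm{A_k}^2\le m_1\Ex Q_\lambda$, and hence $\Ex P\preceq m_1\Ex\hat P$.
Evaluating the estimated variance at the minimizer of the true variance gives
$\Ex\hat P\preceq P^*$.

Finally, let $P^*\succ0$. Take the unit lower triangular matrix $\Omega$ for which
$\Omega\hat P\Omega^\top$ is diagonal, and call its rows $\omega_j^\top$. Then
\[
\tr(\hat P^{-1}P)=\sum_j\frac{\omega_j^\top P\omega_j}{\omega_j^\top\hat P\omega_j}.
\]
Under the estimated moments, $\omega_j^\top(\chi_t-\hat\chi)$ is the error of the best
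estimator of coordinate $j$ of $\chi_t$ from the measurements and the first $j-1$
coordinates. This problem has its own deterministic affine space, which does not contain
zero. The argument above applies to any such space, so each summand has mean at most $m_1$.
\end{pf}

\begin{thm}\label{thm:sharp}
Take suprema over all systems, times and directions that satisfy
Assumption~\ref{ass:main} with separate groups. Then $\sup\Ex R=m_1$ for $\nu\ge n+4$, and
$\sup\Ex R=\infty$ for $n\le\nu\le n+3$. For integers $r\geq1$ with $\nu\ge n+2r+2$,
\[
\Bigl(1-\frac{2r}{\nu-n-1}\Bigr)m_r^r\le\sup\Ex R^r\le m_r^r .
\]
\end{thm}

\begin{pf}
The upper bounds are Theorem~\ref{thm:main}. The lower bounds on $\sup\Ex R$ follow from
Example~\ref{ex:static} and Fatou's lemma. For the last claim, let
$\chi_t=\chi_0\sim\Gauss(0,I_n)$. Measure the first $n-1$ coordinates without noise and
estimate the last. Then $R=\nu Y$, with $\cM=0$ and $U=\mathbf e_n$
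in~\eqref{eq:block}. Repeat the derivation of~\eqref{eq:down} without the factor $p$.
Since $\ell\ell^\top$ has rank one, only $j=n-1$ contributes to~\eqref{eq:det}, and the
recursion is an equality. It holds for all $U\ne0$ by rotation and scale invariance. Thus
$\Ex Y^r$ is the left side of~\eqref{eq:product} without the factor $q/(q-2r)$.
\end{pf}

\begin{rem}
With known means, $\Ex\tr(\hat P^{-1}P)$ is the expected normalized estimation error
squared, the usual measure of filter consistency~\cite{BarShalom}. Its ideal value is
$n_\chi$. Note also that $n$ is the rank of a single noise vector. It can be much smaller
than $n_\chi$, and it does not grow with the number of estimated covariances.
\end{rem}

\section{Receding Horizon Implementation}\label{sec:rh}

\subsection{Closed loop}
A plan made at time $\tau$ \emph{clears} time $t>\tau$ if its state $x_{t|\tau}$
satisfies
\begin{equation}\label{eq:tight}
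\vee_{i=1}^G\quad{a_i^t}^\top x_{t|\tau}+{c_i^t}^\top\hat\chi_{t|\tau}+d_i
>\gamma\sqrt{{c_i^t}^\top\hat P_{t|\tau}c_i^t}.
\end{equation}
This is the same disjunction of linear constraints as under known moments. Only the scalar
$\gamma$ has to be chosen. We say that the margin $(\tau,t,i)$ \emph{fails} if
\[
{c_i^t}^\top(\hat\chi_{t|\tau}-\chi_t)>\gamma\sqrt{{c_i^t}^\top\hat P_{t|\tau}c_i^t}.
\]
A state that satisfies~\eqref{eq:tight} is safe unless one of its $G$ margins fails. This
holds however the planner uses the samples and measurements.

\begin{thm}\label{thm:safety}
Let Assumption~\ref{ass:main} hold, and suppose that the means are known or the groups
are separate. Fix a list of $K$ margins, $\epsilon\in(0,1/2)$ and $\beta\in(0,1]$. Put
$z=\Psi^{-1}(1-\epsilon/K)$. Choose an integer $r\ge(z^2+1)/2$ for which one of the cases
of Theorem~\ref{thm:main} applies, and define $\gamma>0$ by
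\begin{equation}\label{eq:gamma}
\gamma^2=z^2\,\kappa_r\,\beta^{-1/r}\exp\Bigl(\frac{2r}{z^2N_s}\Bigr).
\end{equation}
The exponential factor is omitted if the means are known. Let $\Pi$ be the probability,
given the samples, that some listed margin fails. Then
\[
\Pr(\Pi\le\epsilon)\ge1-\beta\qquad\text{and}\qquad\Ex\Pi\le\epsilon .
\]
\end{thm}

\begin{pf}
Consider one margin, with direction $c$. If $c^\top P^*c=0$, its error vanishes almost
surely and it does not fail. Otherwise, given the samples, $c^\top(\hat\chi-\chi_t)$ is
Gaussian with variance $V=c^\top Pc$.

If the means are known, its mean is zero and we set $\eta=0$. If they are estimated, its
mean is $\sum_kA_k^\top\bar\xi_k$, in the notation of the proof of
Theorem~\ref{thm:main}. Here the whitened sample means $\bar\xi_k\sim\Gauss(0,I/N_s)$ are
independent of each other and of all $W_j$. So the mean equals $\eta\sqrt V$, where
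$\eta\sim\Gauss(0,1/N_s)$ is independent of $R$. In both cases, the conditional failure
probability is $\bar\Psi(\gamma/\sqrt R-\eta)$.

Let $h=\Psi'(z)/\bar\Psi(z)$. The Mills ratio bound $h\le z+1/z$ shows that
$r_0\coloneqq hz/2\le r$. Since $\bar\Psi$ is log-concave,
$\bar\Psi(s)\le(\epsilon/K)\mathrm e^{-h(s-z)}$ for all real $s$. Also
$s-z\ge z\log(s/z)$ for $s>0$. Together, these give
\[
\bar\Psi\bigl(\gamma/\sqrt R-\eta\bigr)\le\frac\epsilon K\,\Xi^{r_0},\qquad
\Xi\coloneqq\frac{z^2R}{\gamma^2}\,\mathrm e^{2\eta/z}.
\]
By Theorem~\ref{thm:main} and~\eqref{eq:gamma}, $\Ex\,\Xi^r\le\beta$. Let $\Upsilon$ be
the average of $\Xi^r$ over the list, with $\Xi=0$ for margins that cannot fail. Then
$\Ex\Upsilon\le\beta$. Boole's and Jensen's inequalities give
$\Pi\le\epsilon\Upsilon^{r_0/r}$. The first claim follows from Markov's inequality for
$\Upsilon$, and the second from Jensen's inequality.
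\end{pf}

Consider the following \emph{fallback scheme}. At each $\tau=0,\dots,N-1$, update the
filter and search for an admissible plan that clears all times $\tau+1,\dots,N$. Adopt it
if one is found, and keep the previous plan otherwise. Then apply the current input.
Covering all pairs $(\tau,t)$ simultaneously, as below, is an idea also used with
conformal regions in~\cite{Stamouli}.

\begin{cor}\label{cor:loop}
Under the hypotheses of Theorem~\ref{thm:safety}, each of the following holds with
probability at least $1-\beta$ over the samples.
\begin{enumerate}
\item[(i)] Let $K=GN$. For any planner, the probability of a collision at some time
$t\le N$ that was cleared by the plan applied at $t-1$ is at most $\epsilon$.
\item[(ii)] Let $K=GN(N+1)/2$. If the fallback scheme finds a plan at $\tau=0$, then
$\Pr(\wedge_{t=1}^N x_t\in\mathcal X_t\mid\text{samples})\ge1-\epsilon$.
\end{enumerate}
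\end{cor}

\begin{pf}
For (i), list the margins $(t-1,t,i)$. For (ii), list all $(\tau,t,i)$ with
$0\le\tau<t\le N$. The initial plan depends only on the samples. Since the vehicle
dynamics are deterministic, $x_t=x_{t|\tau}$ for the last $\tau<t$ at which a plan was
adopted. In both cases, a collision of the stated kind forces a listed margin to fail.
\end{pf}

The proofs use only the distribution of each margin on its own. They therefore cover
several obstacles, each with its own filter, with $G$ the total number of faces.

\begin{rem}\label{rem:rate}
Both $m_r$ and $\bar m_r$ are $1+O((n+r)/\nu)$ for $\nu\ge8(n+r)$. Let $z\ge1$ and take
$r=\lceil\max\{(z^2+1)/2,\sqrt{\nu\log(1/\beta)}\}\rceil$. By~\eqref{eq:gamma} and
$\Ex\hat P\preceq P^*$, there is an absolute constant $C$ such that
$\nu\ge C(n+z^2+\log(1/\beta))$ implies
\begin{equation}\label{eq:rate}
\frac{\Ex[\gamma^2c^\top\hat Pc]}{z^2c^\top P^*c}\le\frac{\gamma^2}{z^2}
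\le1+C\Bigl(\frac{n+z^2}{\nu}+\sqrt{\frac{\log(1/\beta)}{\nu}}\Bigr).
\end{equation}
The denominator is the squared margin under known moments with the same risk allocation.
The square root term involves neither the dimension nor the horizon. It vanishes for
$\beta=1$, which still gives $\Ex\Pi\le\epsilon$. The horizon enters only through
$z^2\le2\log(K/\epsilon)$.
\end{rem}

\subsection{A lower bound for all methods}
For $\beta=1$, the order in~\eqref{eq:rate} cannot be improved by another filter or
another way of choosing margins. Two opposite faces, each with risk $\delta$, define an
interval that misses the obstacle's coordinate with probability at most $2\delta$. We
bound the size of any such interval.

\begin{thm}\label{thm:lower}
Let $\chi_t=\chi_0\sim\Gauss(0,\Sigma)$ in $\Reals^n$, with unknown $\Sigma\succ0$ and
$\nu\ge n$ samples. Let $y$ be the first $n-1$ coordinates of $\chi_0$, measured without
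noise. Let $\sigma_*^2$ be the conditional variance of the last coordinate given $y$. Fix
$\delta\in(0,1/2)$ and $z=\Psi^{-1}(1-\delta)$. Suppose that an interval of half-length
$\ell$, computed from $y$ and the samples, misses the last coordinate with overall
probability at most $2\delta$ for every $\Sigma$. Then
\[
\sup_\Sigma\frac{\Ex\ell^2}{z^2\sigma_*^2}
\ge\Bigl(1+\frac{z^2}{2\nu}\Bigr)\frac{\nu+1}{\nu-n+2}
\ge1+\frac{n-1+z^2/2}{\nu}.
\]
\end{thm}

\begin{pf}
Restrict to $y\sim\Gauss(0,I_{n-1})$, with last coordinate $\vartheta^\top y$ plus
independent $\Gauss(0,\sigma_*^2)$ noise. For $\alpha>0$, use the conjugate prior in which
$\sigma_*^{-2}$ is gamma with shape and rate $\alpha$, and
$\vartheta\sim\Gauss(0,\sigma_*^2I/\alpha)$ given $\sigma_*$.

Let $s^{-2}$ be the posterior mean of $\sigma_*^{-2}$. Let $W_y$ be the Gram matrix of
the first $n-1$ coordinates of the samples, and put $h=y^\top(W_y+\alpha I)^{-1}y$. The
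posterior predictive law is Student's law with $\nu+2\alpha$ degrees of freedom and scale
$s\sqrt{1+h}$. Let $\bar F$ be the tail function of the standard Student law with these
degrees of freedom, and let $t_\alpha=\bar F^{-1}(\delta)$.

By symmetry and unimodality, the posterior probability of a miss is at least
$2\bar F(\ell/(s\sqrt{1+h}))$. The function $\bar F$ is convex and decreasing on
$[0,\infty)$. Averaging over the prior and the data, Jensen's inequality gives
$\Ex[\ell/(s\sqrt{1+h})]\ge t_\alpha$. By the Cauchy--Schwarz inequality,
\[
\sup_\Sigma\frac{\Ex\ell^2}{\sigma_*^2}\ge\Ex\frac{\ell^2}{s^2}
\ge\frac{t_\alpha^2}{\Ex[1/(1+h)]}.
\]
Let $\alpha\to0$. Then $h$ converges to a ratio $\chi^2_{n-1}/\chi^2_{\nu-n+2}$ of
independent variables, so $\Ex[1/(1+h)]\to(\nu-n+2)/(\nu+1)$. Wallace's
inequality~\cite{Wallace} states that $z^2\le\nu\log(1+t_0^2/\nu)$. It gives
$t_0^2\ge z^2(1+z^2/(2\nu))$, which completes the proof.
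\end{pf}

For comparison, Theorem~\ref{thm:safety} achieves a ratio of at most $m_r$ with
$r=\lceil(z^2+1)/2\rceil$. To first order in $1/\nu$, the coefficient of $z^2$ agrees with
the lower bound, and the coefficient of $n$ is twice as large.

\section{Numerical Values}\label{sec:numbers}
We evaluate~\eqref{eq:gamma} with the parameters of the highway study in~\cite{LK}:
$N=25$, $G=4$, $\epsilon=0.05$, and noise covariances of rank $n=2$. We take separate
groups, estimated means and $K=100$, so that $z\approx3.29$. The table contains values of
the formula, and no simulation is involved.
\begin{center}
\begin{tabular}{cccc}
\hline
$N_s$ & $\beta$ & $r$ & $\gamma/z$\\
\hline
$1000$ & $10^{-3}$ & $75$ & $1.10$\\
$1000$ & $1$ & $6$ & $1.006$\\
$50$ & $1$ & $6$ & $1.15$\\
\hline
\end{tabular}
\end{center}
With $1000$ samples per noise vector, enlarging the quantile by about $10\%$ gives the
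guarantee of Corollary~\ref{cor:loop}(i) with confidence $0.999$. The last two rows bound
the risk averaged over the samples. None of the entries depends on the obstacle's
dynamics.

\section{Conclusion}\label{sec:conclusion}
For linear Gaussian models with known system matrices, we found the exact worst-case
expected overconfidence of a Kalman filter built from sample noise covariances. It depends
only on the noise rank and the sample size. Bounds on higher moments gave closed-loop
margins, and a lower bound showed that their enlargement has the optimal order when risk
is averaged over the samples.

The guarantee still divides the risk $\epsilon$ among times and faces by Boole's
inequality. We have not shown that $m_r$ can replace $\bar m_r$ for reused estimates when
$r\ge2$, and the factor of two in the coefficient of $n$ remains open.

\end{document}
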